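# Two Actions and an Almost Maximal Suboptimality Gap Do Not Make Linearly Realizable MDPs Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must the suboptimality gap be before a linear optimal $Q$-function makes online reinforcement learning (RL) sample-efficient? Wang, Wang and Kakade (2021) showed that a small constant gap is not enough when there are exponentially many actions. They asked whether this remains true with polynomially many.

We show that the hardness survives with the fewest actions possible and almost the largest gap possible. Our MDPs have **two actions**, total reward in $\{0,1\}$, and **gap $1-o(1)$**, so a single wrong action forfeits almost the whole return. The optimal value is $1-o(1)$. Even so, after $2^{n^{\Omega(1)}}$ episodes every algorithm returns a policy of value $o(1)$ on some instance, where $n$ is the smaller of the dimension $d$ and the horizon $H$.

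The gap we obtain is $1-n^{-\Omega(1/\log\log n)}$. We also show that two-action problems with gap $1-1/\mathrm{poly}(d,H,1/\epsilon)$ can be solved to accuracy $\epsilon$ with polynomially many episodes. When $d$ and $H$ are polynomially related, this locates the critical gap up to a $\log\log$ factor in the exponent.

## 1 Introduction

The weakest natural assumption for RL with linear function approximation is that $Q^*$ is linear in known features. This assumption alone does not permit sample-efficient learning (Weisz et al., 2021). A standard additional assumption is a suboptimality gap: each action is either optimal or worse than optimal by at least $\Delta_{\min}$. With a generative model, the two assumptions suffice (Du et al., 2020). In online RL they do not (Wang et al., 2021).

The instance of Wang et al. hides one good action among exponentially many, and has gap $1/24$. Their open problems include a lower bound with both a gap and polynomially many actions. We ask how far both parameters can be pushed.

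A gap is meaningful only relative to the range of the return. If each of $H$ steps can pay a unit reward, a constant gap is only a $1/H$ fraction of that range. We therefore keep the *total* reward in $[0,1]$.

On this scale there is a real reason to expect tractability. The expected loss of a policy is the expected sum of the gaps of its actions. Hence every policy makes at most $1/\Delta_{\min}$ mistakes per episode in expectation. If a secret is to be entered through a long sequence of binary choices, almost all choices after the first mistake must therefore be *exact* ties. A combination lock has this property, but its $Q$-functions span a space of exponential dimension. Nearly orthogonal features reduce the dimension, but they turn the ties into small nonzero gaps. We show that this obstacle can be overcome.

| Result | Actions | Gap | Online sample complexity |
|---|---|---|---|
| Weisz et al. (2021) | exponential | exponentially small | exponential |
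| Weisz et al. (2022) | polynomial | exponentially small | exponential |
| Wang et al. (2021) | exponential | $1/24$ | exponential |
| **Theorem 1** | **2** | $1-n^{-\Omega(1/\log\log n)}$ | **exponential** |
| **Theorem 2** | 2 | $1-1/\mathrm{poly}(d,H,1/\epsilon)$ | polynomial |

*Table 1. Here $n=\min\{d,H\}$, and "exponential" means at least $2^{n^{\Omega(1)}}$.*

**Our contributions.** The main result is Theorem 1. It resolves the question above, with the number of actions, the gap and the suboptimality of the learner all at or asymptotically at their limits. Theorem 2 is a shorter companion result, which shows that the gap cannot be raised much further. Section 6 explains how our normalization relates to that of Wang et al.

**Organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 proves the lower bound, Section 5 gives the upper bound, and Section 6 discusses consequences. Three calculations are deferred to the appendices.

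## 2 Related work

**Previous hardness results.** The closest work is Wang et al. (2021). We use two of their ideas: letting probability leak to a terminal state, and comparing with a reference MDP that contains no secret. Their construction builds on Weisz et al. (2021). Foster et al. (2021) revisit it using the decision-estimation coefficient.

Weisz et al. (2022) prove an exponential lower bound with about $\min\{d^{1/4},H^{1/2}\}$ actions by having the agent spell out a secret vector. They expect that leaking would give an online version with a constant gap, but do not prove this. They leave open the case of a fixed number of actions with stochastic transitions.

Du et al. (2020) give a two-action combination lock whose $Q^*$ is only *approximately* linear. Our construction can be read as a way to remove that approximation error while keeping the gap. Other lower bounds with few actions concern computation (Kane et al., 2023) or offline data (Liu et al., 2026).

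**Existing upper bounds.** Linear $Q^*$ is learnable in deterministic systems (Wen and Van Roy, 2013). With a gap, it is learnable under any one of the following:

- a generative model (Du et al., 2020);
- state revisiting (Li et al., 2021);
- low variance (Du et al., 2019);
- hypercontractivity (Wang et al., 2021).

It is also learnable when $V^*$ is linear as well (Du et al., 2021). Our upper bound applies the optimistic elimination method of that paper and of Jiang et al. (2017) to a quadratic substitute for $V^*$.

**Tools from proof systems.** We use polynomial fingerprints, low-degree extensions, and the reduction of two claims about a polynomial to one claim along a line (Lund et al., 1992; Goldwasser et al., 2008). Our recursion through $\log\log$ many levels is modeled on proof composition (Arora and Safra, 1998; Dinur et al., 2015). No theorem from these papers is needed.

## 3 Preliminaries

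Logarithms are in base 2, and $[N]=\{1,\dots,N\}$. For binary strings, $z\sqsupseteq w$ means that $z$ begins with $w$.

### 3.1 MDPs and online RL

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, a transition kernel, reward distributions $R_h$, and an initial distribution. We write $V^\pi_h$, $V_h^*$ and $Q_h^*$ for the usual value functions. Throughout, $\mathcal A=\{0,1\}$.

An online algorithm receives a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. It plays episodes from the initial distribution, choosing actions adaptively, and then outputs a policy.

### 3.2 Linear $Q^*$ and the gap

The first two assumptions are those of Wang et al. (2021).

**Assumption 1 (Realizability).** There are $\theta_h^*\in\mathbb R^d$ with $Q_h^*(s,a)=\phi(s,a)^\top\theta_h^*$ for all $h,s,a$.

**Assumption 2 (Gap).** For all $h,s,a$, the difference $V_h^*(s)-Q_h^*(s,a)$ is either $0$ or at least $\Delta_{\min}$.

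**Assumption 3 (Normalization).** Rewards are nonnegative, and their sum from any state and step onward is at most $1$. Moreover, $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^*\|_2\le\sqrt d$.

Assumption 2 allows ties. They are unavoidable once $\Delta_{\min}>1/H$, since otherwise the policy that always errs would lose more than $1$.

## 4 Hard instance with an almost maximal gap

**Theorem 1.** *There is a universal constant $c>0$ such that the following holds whenever $n=\min\{d,H\}$ is sufficiently large. Put $\zeta=n^{-c/\log\log n}$. There is a family of two-action MDPs, sharing a state space, an initial state $s_1$ and a feature map into $\mathbb R^d$, with these properties.*

1. *Every member satisfies Assumptions 1–3, with $\Delta_{\min}\ge1-\zeta$ and $V_1^*(s_1)\ge1-\zeta$.*
2. *For every online algorithm that uses at most $2^{n^c}$ episodes, there is a member on which its output $\pi$ satisfies $V_1^\pi(s_1)\le\zeta$ with probability at least $1-2^{-n^c}$.*

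The family is indexed by a secret $\xi\in\{0,1\}^k$, and the agent wins by spelling it out. We view each $Q$-value as a function of $\xi$. Realizability then requires all these functions to lie in one space of dimension $\mathrm{poly}(k)$. The construction has three parts.

*Fingerprints.* The indicator that the agent has been right so far has exponential rank. We replace it with the indicator that a random fingerprint matches. Secrets that fail the match see exact ties. Secrets that match by accident can later keep their value through an action that restarts the spelling.

*Erasing remainders.* Fingerprinting satisfies the Bellman equation only up to a small remainder. Paying this remainder as reward would reveal $\xi$. We instead move it to a rare branch, where it becomes a multiplicative *weight* close to $1$. There the agent spells out the argument of the weight, and each announced bit is substituted into it.

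*Recursion.* Erasing a weight creates new remainders, which are multiplied by that weight. Left unchecked, these products would have exponential rank. We arrange that erasing a function of $r$ bits creates only remainders that depend on roughly $\sqrt r$ bits. The dimensions needed at successive levels then have a polynomial product.

### 4.1 Construction of the MDP family

Let $k$ be sufficiently large, and set
$$\delta=k^{-1/\log\log k},\qquad \rho=1-\delta,\qquad\lambda=k^{-3}.$$
We use repeatedly that $\delta=k^{-o(1)}$ and $\delta\log\log k\to0$.

**Levels.** Start with $r_0=k$. Given $r_j$, put $m_j=\lceil4\log(r_j/\delta)\rceil$. If $r_j\le64m_0$, stop and set $L=j$. Otherwise put
$$n_j=\Big\lceil\sqrt{r_j/m_j}\Big\rceil,\qquad r_{j+1}=2n_jm_j,\qquad K_{j+1}=\mathbb F_{2^{m_j}}.$$
Set $K_0=K_1$ and $\varepsilon_j=r_j/|K_j|$. A *level-$j$ string* is an element of $\{0,1\}^{r_j}$.

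Fix $j<L$, and identify $K_{j+1}$ with $\{0,1\}^{m_j}$ linearly over $\mathbb F_2$. Pad a level-$j$ string $z$ with zeros and cut it into $n_j^2$ field elements. Place these on a fixed $n_j\times n_j$ product grid in $K_{j+1}^2$. Let $P_z$ be the interpolating polynomial of degree less than $n_j$ in each variable. Let $p_t$ be the grid point that holds bit $t$.

Read a level-$(j+1)$ string $u$ as the coefficients of a univariate polynomial $U_u$ over $K_{j+1}$ of degree less than $2n_j$. For $t\in[r_j]$ and $x\in K_{j+1}^2$, define $u=\Gamma_{t,x}(z)$ by
$$U_u(y)=P_z\big((1-y)x+yp_t\big).\tag{1}$$
Thus $U_u(0)=P_z(x)$, and $z_t$ is a specified bit of $U_u(1)$.

An *address* of depth $j\le L$ is a list $\sigma=((t_0,x_0),\dots,(t_{j-1},x_{j-1}))$ with $t_i\in[r_i]$ and $x_i\in K_{i+1}^2$. It turns the secret into the strings
$$z^0=\xi,\qquad z^{i+1}=\Gamma_{t_i,x_i}(z^i).\tag{2}$$

**Function spaces.** A *test* at level $j$ is the indicator of one of the following conditions on $z\in\{0,1\}^{r_j}$. In each case $\gamma$ ranges over the relevant field or over $\{0,1\}$.

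- $z_t=\gamma$.
- $\sum_{i\le t}z_iy^i=\gamma$, where $0\le t\le r_j$ and $y\in K_j$.
- If $j<L$: $P_z(x)=\gamma$. We call this a *point test*.
- If $j\ge1$: $U_z(y)=\gamma$, or a specified bit of $U_z(1)$ equals $\gamma$.

The constant $1$ is a test, by the case $t=0$.

For $j<L$, let $\mathcal F_j$ be the span of all products of seven tests, together with all functions obtained from these products by overwriting a prefix of the argument with constants. Let $\mathcal F_L$ consist of all real functions on level-$L$ strings. Each $\mathcal F_j$ is closed under overwriting a prefix.

Let $W$ be the span of the functions
$$\xi\mapsto g_0(z^0)\cdots g_j(z^j)\,g'(z^j),\qquad g_i\in\mathcal F_i,\quad g'\in\mathcal F_j,$$
over all depths $j$ and all addresses of depth $j$.

**Lemma 1 (Sizes).** *We have $1\le L\le\log\log k$ and $\dim W\le k^{2000}$. Moreover, for $j<L$,*
$$r_{j+1}\le r_j,\qquad \varepsilon_0\le\delta^4/k^3,\qquad\varepsilon_{j+1}\le\delta^4/r_j^3.$$

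The proof is a count, given in Appendix A.

**Weights and markers.** A *weight* of depth $j$ is a function $G\in\mathcal F_0\otimes\dots\otimes\mathcal F_j$ with values in $[\rho,1]$. This bound is required for all arguments $(z^0,\dots,z^j)$, whether or not they satisfy (2). A weight of depth $-1$ is a constant in $[\rho,1]$.

A weight *fits* $\sigma$ if, for each entry $(t_i,x_i)$ of $\sigma$, it does not depend on the first $t_i$ bits of $z^i$.

A *marker* at level $j<L$ is a $\{0,1\}$-valued linear combination of products of three tests. At level $L$, every $\{0,1\}$-valued function is a marker.

**Fingerprints.** Fix a level $j$, a binary word $w$ with $|w|\le r_j$, and $y\in K_j$. Define
$$\beta_{w,y}(z)=\begin{cases}\mathbf 1\{U_z(y)=U_w(y)\}&\text{if }j\ge1\text{ and }|w|=r_j,\\ \mathbf 1\{\sum_{i\le|w|}(z_i-w_i)y^i=0\}&\text{otherwise.}\end{cases}$$
Let $e_w=\mathbb E_y\,\beta_{w,y}$, where $y$ is uniform in $K_j$. A nonzero polynomial of degree at most $r_j$ has at most $r_j$ roots. Hence
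$$\beta_{w,y}(z)=e_w(z)=1\ \text{ if }z\sqsupseteq w,\qquad 0\le e_w(z)\le\varepsilon_j\ \text{ otherwise}.\tag{3}$$

Given a marker $T$, put
$$f_w=\rho(1-e_w)+Te_w\ \text{ if }|w|<r_j,\qquad f_w\equiv T(w)\ \text{ if }|w|=r_j.$$
In both cases $f_w(z)=T(z)$ when $z\sqsupseteq w$. Since $\varepsilon_j\le\delta$, the function $f_w$ takes values in $\{0\}\cup[\rho^2,1]$.

**Nodes.** The nonterminal states are called *nodes*. A node $\nu$ carries two functions $q^0_\nu,q^1_\nu$ of $\xi$, which become its $Q$-values after a small rescaling. Put $v[\nu]=\max\{q_\nu^0,q_\nu^1\}$.

In the first three types below, $\sigma$ has depth $j$, the weight $G$ fits $\sigma$, and $T$ is a level-$j$ marker. All functions are evaluated through (2), and $z$ stands for $z^j$.

* **$\mathrm{Read}(\sigma,G,T,w,\beta)$.** Here $G$ has depth $j-1$, $|w|<r_j$, and $\beta=\beta_{w,y}$ for some $y$. Set
$$q^a=G\,\beta\,f_w\,\mathbf 1\{z_{|w|+1}=a\}.$$

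* **$\mathrm{Check}(\sigma,G,T,w,\alpha,\beta)$.** Here $G$ has depth $j-1$, $\alpha$ is a product of two tests, and $\beta=\beta_{w,y}$ for some $y$. We require $1\le|w|\le r_j$, and $|w|<k$ if $j=0$. Set
$$q^0=\rho\,G\,\alpha(1-\beta),\qquad q^1=G\,\beta f_w.$$

* **$\mathrm{Erase}(\sigma,G,T,t)$.** Here $t\in[r_j]$, and $G$ has depth $j$ and ignores the first $t-1$ bits of $z^j$. If $j<L$, then $T$ must be $1$ or a point test. Set
$$q^a=G\,T\,\mathbf 1\{z_t=a\}.$$

* **$\mathrm{Probe}(w,Z,t)$.** Here $w\in\{0,1\}^k$ and $t\in[k]$. The function $Z$ is a linear combination of products of six level-$0$ tests, with $|Z(\xi)|\le\eta_*:=3k^2\varepsilon_0$ for all $\xi\ne w$. Writing $w[t]=(w_1,\dots,w_{t-1},1-w_t)$, set
$$q^0=\rho(1-e_{w[t]}),\qquad q^1=\rho\,e_{w[t]}+Z\,\mathbf 1\{\xi_t\ne w_t\}.$$

Write $\mathrm{Start}(\sigma,G,T)=\mathrm{Read}(\sigma,G,T,\emptyset,1)$. When $G$ ignores all of $z^j$, it is a weight of depth $j-1$, and we let $\mathrm{Erase}(\sigma,G,T,r_j+1)$ mean $\mathrm{Start}(\sigma,G,T)$.

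**Lemma 2 (Node values).** *For every node, $q^0$ and $q^1$ belong to $W$ and take values in $[-\delta,1]$. For each $\xi$, they are either equal or differ by at least $1-3\delta$. At a Probe node,*
$$v=\rho(1-e_{w[t]})+(\rho+Z)\,\mathbf 1\{\xi\sqsupseteq w[t]\}.\tag{4}$$
*At every other node, $v=q^0+q^1$. In particular, $v=GT$ at Start and Erase nodes.*

*Proof.* Each $q^a$ is a weight times an element of $\mathcal F_j$, so it lies in $W$.

At the first three types of node, $q^0$ and $q^1$ have disjoint supports and take values in $\{0\}\cup[\rho^3,1]$. The claims follow from $\rho^3\ge1-3\delta$.

For a Probe node, Lemma 1 gives $2\varepsilon_0+\eta_*\le\delta$. If $\xi\sqsupseteq w[t]$, then $q^0=0$ and $q^1=\rho+Z\in[1-2\delta,1]$. Otherwise $q^0\in[\rho-\varepsilon_0,\rho]$ and $|q^1|\le\varepsilon_0+\eta_*$. The last bound also holds at $\xi=w$, where the term containing $Z$ vanishes. ∎

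**Expansions.** To each pair $(\nu,a)$ we assign a finite *expansion*
$$q_\nu^a=\sum_{i\ge1}c_i\,v[\nu_i]-c_0,\tag{5}$$
in which neither the nodes $\nu_i$ nor the coefficients $c_0,c_1,\ldots\ge0$ depend on $\xi$. These identities will become the Bellman equations.

Small terms are handled by the following *remainder rule*. Suppose $\sigma$ has depth $j$, and $G$ has depth $j-1$ and fits $\sigma$. Suppose $g\in\mathcal F_j$ satisfies $|g|\le\eta$ on all level-$j$ strings. Then
$$\widetilde G=1-\frac\delta2+\frac{\delta}{2\eta}\,Gg$$
is a weight of depth $j$ that fits $\sigma$, and
$$Gg=\frac{2\eta}\delta\,v[\mathrm{Erase}(\sigma,\widetilde G,1,1)]-\frac{2\eta}\delta\Big(1-\frac\delta2\Big).\tag{6}$$

There are six cases.

**(E1) Read, unless $j=0$ and $|w|=k-1$.** Let $w'=wa$ and $\alpha=\beta\,\mathbf 1\{z_{|w|+1}=a\}$. By Lemma 2,
$$q^a=\mathbb E_y\,v[\mathrm{Check}(\sigma,G,T,w',\alpha,\beta_{w',y})]+Gg,$$
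where
$$g=\alpha f_w-\rho\alpha(1-e_{w'})-e_{w'}f_{w'}\in\mathcal F_j.$$
We check that $|g(z)|\le2\varepsilon_j$ for every level-$j$ string $z$.

- If $z\sqsupseteq w'$, then $g=T-0-T=0$.
- If $z\not\sqsupseteq w'$ and $\alpha=0$, then $|g|\le e_{w'}\le\varepsilon_j$.
- If $z\not\sqsupseteq w'$ and $\alpha=1$, then $z\not\sqsupseteq w$. Here $g=(T-\rho)e_w+(\rho-f_{w'})e_{w'}$, and (3) applies to both terms.

Expand $Gg$ by (6) with $\eta=2\varepsilon_j$.

**(E2) Check, action $0$.** We have
$$q^0=\rho\,v[\mathrm{Start}(\sigma,G,\alpha(1-\beta))].$$
The new marker does not involve $T$. Repeated restarts therefore do not make markers more complicated.

**(E3) Check, action $1$.** If $|w|<r_j$, then $q^1=v[\mathrm{Read}(\sigma,G,T,w,\beta)]$.

If $|w|=r_j$, then $j\ge1$. Write $\sigma=(\sigma^-,(t,x))$ and $\beta=\beta_{w,y}$. By (1), $\beta(z^j)$ equals the point test
$$T^-(z^{j-1})=\mathbf 1\{P_{z^{j-1}}((1-y)x+yp_t)=U_w(y)\}.$$
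Hence
$$q^1=T(w)\,v[\mathrm{Erase}(\sigma^-,G,T^-,t+1)].$$
This node is valid because $G$ fits $\sigma$.

**(E4) Erase.** Obtain $G'$ from $G$ by overwriting the first $t$ bits of $z^j$ with $0^{t-1}a$. Then $G'$ is a weight, it ignores those bits, and it equals $G$ wherever $z_t=a$.

If $j=L$, then
$$q^a=v[\mathrm{Erase}(\sigma,G',T\,\mathbf 1\{z_t=a\},t+1)].$$

If $j<L$, write $T=\mathbf 1\{P_z(x)=\gamma\}$. Define the level-$(j+1)$ marker
$$T'(u)=\mathbf 1\{U_u(0)=\gamma\}\cdot\mathbf 1\{\text{the bit of }U_u(1)\text{ corresponding to }t\text{ is }a\}.$$
If $T=1$, take $x=p_t$ and omit the first factor. By (1), $T'(\Gamma_{t,x}(z))=T(z)\mathbf 1\{z_t=a\}$. Therefore
$$q^a=v[\mathrm{Start}((\sigma,(t,x)),G',T')].$$

**(E5) Read with $j=0$ and $|w|=k-1$.** We say that this pair *guesses* $w'=wa$. Here $G$ is a constant. With $\alpha$ as in (E1),
$$q^a=\rho\,\mathbb E_y\,v[\mathrm{Start}(\emptyset,G,\alpha(1-\beta_{w',y}))]+Y,$$
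where $Y=G\alpha\big((T-\rho)e_w+\rho e_{w'}\big)$. As in (E1), $|Y(\xi)|\le2\varepsilon_0$ for $\xi\ne w'$. Put
$$Z=k^2Y+\rho\Big(\sum_{t=1}^ke_{w'[t]}-1\Big).$$
This is a linear combination of products of six tests.

Every $\xi\ne w'$ begins with exactly one of the words $w'[t]$. For such $\xi$, (3) gives $|Z|\le2k^2\varepsilon_0+k\varepsilon_0\le\eta_*$, so the nodes $\mathrm{Probe}(w',Z,t)$ are valid. Summing (4) over $t$ gives $\rho k+k^2Y$. Thus
$$Y=\frac1{k^2}\sum_{t=1}^kv[\mathrm{Probe}(w',Z,t)]-\frac\rho k\qquad\text{for all }\xi\ne w'.$$
Substituting this expression for $Y$ defines the expansion.

**(E6) Probe.** We have
$$q^0=\rho\,\mathbb E_y\,v[\mathrm{Start}(\emptyset,1,1-\beta_{w[t],y})],\qquad q^1=\rho\,\mathbb E_y\,v[\mathrm{Start}(\emptyset,1,\beta_{w[t],y})]+g,$$
where $g=Z\,\mathbf 1\{\xi_t\ne w_t\}\in\mathcal F_0$. Since $g(w)=0$, the bound $|g|\le\eta_*$ holds everywhere. Expand $g$ by (6) with $\eta=\eta_*$.

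Altogether, **(5) holds for every pair and every secret $\xi$, except possibly when the pair guesses $\xi$ itself.**

The coefficients in (5) may sum to slightly more than one. The next lemma lets us rescale them into probabilities, with room for a leak. It is proved in Appendix B.

**Lemma 3 (Rescaling).** *There are numbers $b_\nu\in[1,1+\delta]$, independent of $\xi$, such that every expansion satisfies*
$$\sum_{i\ge1}c_ib_{\nu_i}+\frac{c_0}\delta+\lambda\le b_\nu.\tag{7}$$

**Transitions.** The initial state is $s_1=\mathrm{Start}(\emptyset,1,1)$. The state space consists of the nodes obtainable from $s_1$ by repeated expansion, together with two states $\mathsf{win}$ and $\mathsf{end}$. It is countable and does not depend on $\xi$. Define
$$Q_\xi(\nu,a)=\frac{\delta+q^a_\nu(\xi)/b_\nu}{1+\delta},\qquad Q_\xi(\mathsf{win},a)=1,\qquad Q_\xi(\mathsf{end},a)=0.$$
These values lie in $[0,1]$ by Lemma 2.

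In the MDP $\mathcal M_\xi$, both $\mathsf{win}$ and $\mathsf{end}$ lead to $\mathsf{end}$. A pair $(\nu,a)$ that guesses $\xi$ leads to $\mathsf{win}$ with probability $Q_\xi(\nu,a)$, and otherwise to $\mathsf{end}$.

Every other pair makes a *regular transition*. It moves to $\nu_i$ with probability $\omega_i=c_ib_{\nu_i}/b_\nu$. Writing $\omega=\sum_{i\ge1}\omega_i$, it moves to $\mathsf{win}$ with probability
$$\omega_{\sf win}=\frac{\delta(1-\omega)-c_0/b_\nu}{1+\delta},$$
and otherwise to $\mathsf{end}$. By (7),
$$1-\omega\ge\lambda/2,\qquad0\le\omega_{\sf win}\le\delta(1-\omega).\tag{8}$$
So these are valid probabilities, and they do not depend on $\xi$.

**Rewards.** For $h<H$, the reward is $1$ at $\mathsf{win}$ and $0$ elsewhere. At step $H$, it is Bernoulli with mean $Q_\xi(s,a)$. The total reward is always $0$ or $1$.

**Features.** Let $d'=\dim W$. John's theorem (John, 1948) states that for every norm $\|\cdot\|$ on a $d'$-dimensional real space there is a Euclidean norm $|\cdot|$ with $|g|\le\|g\|\le\sqrt{d'}\,|g|$. Apply it to the supremum norm on $W$, and choose an orthonormal basis $g_1,\dots,g_{d'}$.

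Let $\phi(s,a)$ be the coordinate vector of the function $\xi\mapsto Q_\xi(s,a)$, which lies in $W$. Put $\theta_\xi=(g_1(\xi),\dots,g_{d'}(\xi))$. Then
$$Q_\xi(s,a)=\phi(s,a)^\top\theta_\xi,\qquad\|\phi(s,a)\|_2\le1,\qquad\|\theta_\xi\|_2=\sup_{|g|\le1}g(\xi)\le\sqrt{d'}.$$
The feature map is the same for all secrets.

**Lemma 4 (Realizability and gap).** *In $\mathcal M_\xi$, we have $Q_h^*=Q_\xi$ for every $h$. The gap is at least $1-5\delta$, and $V_1^*(s_1)\ge1-\delta$.*

*Proof.* We use backward induction on $h$. The claim holds at $h=H$ by the choice of rewards. For $h<H$, it is immediate at $\mathsf{win}$, at $\mathsf{end}$, and at pairs that guess $\xi$. At any other pair, (5) gives
$$Q_h^*(\nu,a)=\sum_i\omega_i\frac{\delta+v[\nu_i]/b_{\nu_i}}{1+\delta}+\omega_{\sf win}=\frac{\delta+\big(\sum_ic_iv[\nu_i]-c_0\big)/b_\nu}{1+\delta}=Q_\xi(\nu,a).$$

By Lemma 2, every nonzero gap is at least $(1-3\delta)/(1+\delta)^2\ge1-5\delta$. Finally, $v[s_1]=1$ and $\delta+1/b_{s_1}\ge1$, so $V_1^*(s_1)\ge1/(1+\delta)\ge1-\delta$. ∎

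### 4.2 The information-theoretic argument

**Lemma 5.** *Suppose $H\ge k^5$. For every algorithm that uses at most $N\le2^{k/2}$ episodes, there is a secret $\xi$ such that, in $\mathcal M_\xi$, the output policy has value greater than $2\delta$ with probability at most $2^{-k/4}$.*

*Proof.* Call a step *exceptional* if the agent guesses $\xi$ at that step, or if it is step $H$ and the agent is at a node. Let $\mathcal M_0$ be the reference MDP in which every transition from a node is regular and nodes pay no reward. It does not depend on $\xi$, and it agrees with $\mathcal M_\xi$ at all steps that are not exceptional.

Draw $\xi$ uniformly. Run the algorithm, and then run its output policy for one more episode. Couple the runs in $\mathcal M_\xi$ and $\mathcal M_0$ so that they agree up to the first exceptional step. The probability that such a step occurs is then the same in both.

In $\mathcal M_0$, the run is independent of $\xi$. By (8), an episode visits at most $2/\lambda=2k^3$ nodes in expectation, and each visit makes at most one guess. An episode is still at a node at step $H$ with probability at most $(1-\lambda/2)^{H-1}\le2^{-k}$. Hence
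$$\Pr[\text{some step is exceptional}]\le(N+1)(2k^3+1)2^{-k}.\tag{9}$$

Let $\chi(\pi,\xi)$ be the probability that one episode of $\pi$ in $\mathcal M_\xi$ has an exceptional step. An episode leaves the set of nodes at most once. By (8), it therefore reaches $\mathsf{win}$ through a regular transition with probability at most $\delta$. It follows that
$$V_1^\pi(s_1)\le\delta+\chi(\pi,\xi).$$

For the output policy, $\mathbb E\chi$ is at most the right side of (9). Markov's inequality gives $\Pr[\chi>\delta]\le2^{-k/4}$ for large $k$. This bound holds on average over $\xi$, and hence for some fixed $\xi$. ∎

*Proof of Theorem 1.* Take $k=\lfloor n^{1/2000}\rfloor$ and $c=1/3000$. Then $H\ge k^5$ and $d\ge\dim W$, and we pad the features with zeros. For large $n$, we have $5\delta\le\zeta$ and $n^c\le k/4$. Assumption 3 was verified in the construction, and Lemmas 4 and 5 give the remaining claims. ∎

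## 5 Upper bound

The gap in Theorem 1 cannot be brought within an arbitrary inverse polynomial of $1$. The reason is the identity
$$\max\{Q_0,Q_1\}=\tfrac12\big(Q_0+Q_1+|Q_1-Q_0|\big).$$
When the gap is nearly $1$, the absolute value nearly equals its own square.

### 5.1 The algorithm

Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_H)$ such that $\|\theta_h\|_2\le\sqrt d$ and $Q_h^\theta(s,a):=\phi(s,a)^\top\theta_h\in[0,1]$ for all $h,s,a$. This set is compact and contains $\theta^*$. Define $\widetilde V_{H+1}^\theta=0$ and
$$\widetilde V_h^\theta(s)=\tfrac12\Big(Q_h^\theta(s,0)+Q_h^\theta(s,1)+\big(Q_h^\theta(s,1)-Q_h^\theta(s,0)\big)^2\Big).$$

Let $\psi(\theta)=(1,(\theta_h)_h,(\theta_h\otimes\theta_h)_h)\in\mathbb R^D$, where $D\le3Hd^2$. From a trajectory with total reward $R$, one can compute vectors $X^{\rm init}$ and $X$ such that, for all $\theta$,
$$\langle X^{\rm init},\psi(\theta)\rangle=\widetilde V_1^\theta(s_1),\qquad\langle X,\psi(\theta)\rangle=\sum_{h=1}^H\big(Q_h^\theta(s_h,a_h)-\widetilde V_{h+1}^\theta(s_{h+1})\big)-R.$$
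In each of these two vectors, the constant coordinate has size at most $1$, and the other $2H$ blocks each have norm at most $2$. So $X^{\rm init}$, $X$ and $\psi(\theta)$ all have norm at most $B=3d\sqrt H$ for $\theta\in\Theta$.

Set $M=\lceil CD\log(dH/\epsilon)\rceil$ for a large constant $C$, and $\tau=\epsilon/(8\sqrt M)$. Each estimate below is an average over $\lceil10(M+1)B^4/\tau^2\rceil$ fresh episodes. First form an estimate $\widehat X_0$ of $\mathbb EX^{\rm init}$. Then, for $i=1,\dots,M$:

1. Choose $\theta^i\in\Theta$ to maximize $\langle\widehat X_0,\psi(\theta)\rangle$, subject to $|\langle\widehat X_l,\psi(\theta)\rangle|\le2\tau$ for $1\le l<i$.
2. Run the greedy policy $\pi_i$ of $\theta^i$ to form an estimate $\widehat X_i$ of $\mathbb E^{\pi_i}X$.
3. If $\langle\widehat X_i,\psi(\theta^i)\rangle\le\epsilon/2$, stop and output $\pi_i$.

### 5.2 Analysis

**Theorem 2.** *There is a universal constant $c'>0$ such that the following holds for $\epsilon\in(0,1/2]$. Suppose a two-action MDP satisfies Assumptions 1–3 with*
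$$\Delta_{\min}\ge1-\frac{c'\epsilon}{dH^{3/2}\sqrt{\log(dH/\epsilon)}}.$$
*Then the algorithm uses $\mathrm{poly}(d,H,1/\epsilon)$ episodes and returns an $\epsilon$-optimal policy with probability at least $0.9$.*

The proof is in Appendix C. We make no claim about running time.

## 6 Discussion

**Connecting the two theorems.** Take $H=d$ and $\epsilon=1/2$, and write the gap as $1-\kappa$. Two-action problems have polynomial sample complexity at $\kappa=d^{-3}$ and exponential sample complexity at $\kappa=d^{-c/\log\log d}$. In particular, no fixed gap below $1$ makes linear realizability sufficient.

**Generative model versus online RL.** With a generative model, realizability and a gap give polynomial sample complexity (Du et al., 2020, Theorem C.1). The exponential separation found by Wang et al. (2021) therefore persists with two actions and gap $1-o(1)$.

**Normalization.** We measure the gap against the range of the return and allow $\|\theta_h^*\|_2\le\sqrt d$. This is the usual convention, up to the scale of the return (see, for example, Li et al., 2021). The instance of Wang et al. has $\|\theta_h^*\|_2=O(1)$, and we do not claim a constant norm and a constant gap simultaneously.

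Dividing our rewards by $\sqrt d$ gives $\|\theta_h^*\|_2\le1$, with gap and suboptimality both $(1-o(1))/\sqrt d$. So Theorem 1 also excludes every $\mathrm{poly}(|\mathcal A|,d,H,1/\Delta_{\min},1/\epsilon)$ bound under their normalization.

**Open problems.** The $\log\log n$ in Theorem 1 arises because every level of the recursion costs a factor $\mathrm{poly}(1/\delta)$ in dimension. Removing it would make the two theorems match up to a polynomial. We have not optimized the small constant $c$, and the correct exponent for two actions and a large gap remains open.

## Appendix A. Proof of Lemma 1

For large $k$, we have $m_0\le5\log k$, so $L\ge1$. Suppose $j<L$ and $r_j\le k$. Then $m_j\le m_0<r_j/64$, and so
$$r_{j+1}\le4\sqrt{r_jm_j}\le4\sqrt{r_jm_0}\le r_j/2.$$
By induction, the $r_j$ decrease. The same display gives $r_{j+1}/(16m_0)\le\sqrt{r_j/(16m_0)}$, and hence
$$r_j\le16m_0\,k^{2^{-j}}.$$
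Since $r_{L-1}>64m_0$, we get $k^{2^{1-L}}>4$, that is, $L<\log\log k$.

By definition, $(r_j/\delta)^4\le|K_{j+1}|\le2(r_j/\delta)^4$. This gives the bounds on $\varepsilon_j$. Using $\delta^{-L}\le k$, it also gives
$$\prod_{j=0}^L|K_j|\le2(k/\delta)^4\cdot2^L\delta^{-4L}(16m_0)^{4L}k^8\le k^{16+o(1)}\le k^{17}.$$

Fix $j<L$. Since $r_j<|K_j|$ and $|K_{j+1}|\le|K_j|$, there are at most $|K_j|^4$ tests at level $j$.

Every test has the form $\mathbf 1\{Az=\gamma\}$ with $A$ linear over $\mathbb F_2$. Overwriting a prefix with arbitrary constants is thus the same as overwriting it with zeros and changing $\gamma$. Therefore
$$\dim\mathcal F_j\le(r_j+1)|K_j|^{28}\le|K_j|^{29}.$$
Also $\dim\mathcal F_L\le2^{64m_0}\le k^{320}$. Hence $\prod_j\dim\mathcal F_j\le k^{17\cdot29+320}=k^{813}$.

The number of addresses is at most
$$\prod_{j<L}\big(1+r_j|K_{j+1}|^2\big)\le\prod_{j<L}|K_{j+1}|^3\le k^{51}.$$
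Each address contributes at most $(k^{813})^2$ dimensions to $W$. So $\dim W\le k^{1677}$. ∎

## Appendix B. Proof of Lemma 3

Put $\mu_j=6\varepsilon_j/\delta^2+\lambda$ and $A_j=2r_j\mu_j$, with $A_{L+1}=0$. Define $\Psi$ on addresses by $\Psi(\emptyset)=1$ and, for $\sigma$ of depth $j$,
$$\Psi(\sigma,(t,x))=\Psi(\sigma)+A_j+(r_j-t)(A_{j+1}+\lambda).$$
Set $b=1$ at Probe nodes. At nodes with an address $\sigma$ of depth $j$, set
$$\begin{aligned}b_{\rm Read}&=\Psi(\sigma)+(2r_j-2|w|)\mu_j,\\ b_{\rm Check}&=\Psi(\sigma)+(2r_j-2|w|+1)\mu_j,\\ b_{\rm Erase}&=\Psi(\sigma)+A_j+(r_j+1-t)(A_{j+1}+\lambda).\end{aligned}$$
At $t=r_j+1$, the last formula agrees with the value $\Psi(\sigma)+A_j$ of a Start node.

**Range.** Clearly $b_\nu\ge1$. For $j<L$, Lemma 1 gives
$$(r_j+1)A_{j+1}\le4r_j^2\big(6\varepsilon_{j+1}/\delta^2+\lambda\big)\le24\delta^2+4/k.$$
The same final bound holds for $A_0$. Hence, for large $k$,
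$$b_\nu-1\le\sum_{j=0}^L\big(A_j+r_j(A_{j+1}+\lambda)\big)\le(L+1)(24\delta^2+5/k)\le\delta.$$

**Inequality (7).** One use of the remainder rule (6) contributes at most
$$\frac{2\eta}\delta(1+\delta)+\frac{2\eta}{\delta^2}\le\frac{3\eta}{\delta^2}$$
to the left side of (7). We now go through the expansions.

- **(E1).** The Check successors have total coefficient $1$ and $b$-value $b_\nu-\mu_j$. The remainder contributes at most $6\varepsilon_j/\delta^2=\mu_j-\lambda$.
- **(E3).** There is one successor, with coefficient at most $1$ and $b$-value $b_\nu-\mu_j$. When $|w|=r_j$, this holds because $\mathrm{Erase}(\sigma^-,G,T^-,t+1)$ has $b$-value $\Psi(\sigma)$.
- **(E4).** There is one successor, with coefficient $1$ and $b$-value $b_\nu-\lambda$.
- **(E2), (E5), (E6).** The Start successors contribute at most $\rho(1+\delta)=1-\delta^2$. There are no other terms in (E2). The other terms contribute at most $1/k+1/(k\delta)$ in (E5), and at most $3\eta_*/\delta^2\le9\delta^2/k$ in (E6). After adding $\lambda$, each of these amounts is at most $\delta^2$ for large $k$. So the left side of (7) is at most $1\le b_\nu$. ∎

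## Appendix C. Proof of Theorem 2

Let $\kappa=c'\epsilon/(dH^{3/2}\sqrt{\log(dH/\epsilon)})$, and choose $c'$ small enough that $H\kappa\le\tau$.

Each estimate has mean squared error at most $B^2$ divided by its sample size. By Markov's inequality and a union bound, with probability at least $0.9$ all estimates are within $\tau/B$ of their means. We work on this event. Every estimated inner product with $\psi(\theta)$, for $\theta\in\Theta$, is then accurate to within $\tau$.

For $\theta\in\Theta$, write $x=Q_h^\theta(s,1)-Q_h^\theta(s,0)\in[-1,1]$. Then
$$\max_aQ_h^\theta(s,a)-\widetilde V_h^\theta(s)=\tfrac12(|x|-x^2)\ge0.\tag{10}$$
For $\theta=\theta^*$, this quantity is at most $\kappa/2$, because $|x|\in\{0\}\cup[1-\kappa,1]$.

**Feasibility.** For any policy $\pi$, the Bellman equation gives
$$\mathbb E^\pi\langle X,\psi(\theta^*)\rangle=\sum_{h=2}^H\mathbb E^\pi\big[V_h^*(s_h)-\widetilde V_h^{\theta^*}(s_h)\big]\in[0,H\kappa/2].$$
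So $\theta^*$ satisfies every constraint in Step 1.

**Correctness.** Since $\pi_i$ is greedy, (10) gives $Q_h^{\theta^i}(s_h,a_h)\ge\widetilde V_h^{\theta^i}(s_h)$ along its trajectories. Telescoping yields
$$\mathbb E^{\pi_i}\langle X,\psi(\theta^i)\rangle\ge\mathbb E\widetilde V_1^{\theta^i}(s_1)-\mathbb EV_1^{\pi_i}(s_1).$$
Because $\theta^*$ is feasible, Step 1 ensures that $\mathbb E\widetilde V_1^{\theta^i}(s_1)\ge\mathbb EV_1^*(s_1)-\kappa/2-2\tau$. If the algorithm stops in round $i$, then
$$\mathbb EV_1^*(s_1)-\mathbb EV_1^{\pi_i}(s_1)\le\epsilon/2+3\tau+\kappa/2\le\epsilon.$$

**Termination.** Let $\Lambda_i=(\tau/B)^2I+\sum_{1\le l<i}\widehat X_l\widehat X_l^\top$. The constraints in Step 1 give
$$\|\psi(\theta^i)\|_{\Lambda_i}\le2\tau\sqrt M=\epsilon/4.$$
If round $i$ does not stop, Cauchy–Schwarz gives $\|\widehat X_i\|_{\Lambda_i^{-1}}>2$, so $\det\Lambda_{i+1}\ge2\det\Lambda_i$. If no round stops, then
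$$2^M\le\frac{\det\Lambda_{M+1}}{\det\Lambda_1}\le\big(1+64M^2B^4/\epsilon^2\big)^D.$$
This is false when $C$ is a large enough constant. The algorithm therefore stops, having used $O(M^2B^4/\tau^2)=\mathrm{poly}(d,H,1/\epsilon)$ episodes. ∎
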